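# The Sharp Worst-Case Tolerance for ε Suboptimality Based Termination of Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Bourdais and Guéguen stop dual decomposition for strictly convex quadratic programs by solving a cone program on the face selected by the violated constraints. They state that this ends in finitely many iterations whenever the tolerance exceeds an explicit number $\bar\epsilon$. We determine the exact worst-case tolerance. Let $\kappa$ be the condition number of the cost on the null space of the equality constraints. Every convergent run stops if $\epsilon>c(\kappa)\bar\epsilon$, where $c(\kappa)$ is an explicit maximum over two variables. It equals $1-1/\kappa$ up to the golden ratio and lies between $\kappa/4$ and $(\kappa+1)/4$ for $\kappa\ge2$. Every smaller constant fails on a nondegenerate problem in six variables, started from zero multipliers. The failure occurs for Nesterov's method and for all non-summable gradient steps below a prescribed bound. Hence the stated guarantee is valid exactly for $\kappa\le\kappa^*$, where $3.5<\kappa^*<3.6$. For tolerances relative to the optimal cost, the sharp value is $\kappa-1$.

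*Keywords:* Quadratic programming, Dual decomposition, Active set, Finite termination, Lower bound

## 1. Introduction

Dual decomposition solves a quadratic program by cheap iterations, but its primal iterates are generally infeasible. Applications such as predictive control need a feasible point of certified quality after finitely many steps.

Two remedies are well established. The first tightens the constraints [2, 3]. The second identifies the optimal active set and then solves a linear system. Projection methods identify this set under nondegeneracy [4], identification functions remove that assumption [5], and degenerate primal-dual problems are treated in [6]. Limits of guessing active sets by block exchanges are discussed in [7].

The active set based suboptimal algorithm (ASBSA) of Dai, Bourdais and Guéguen [1] aims to stop without identification. It takes the constraints that the current iterate reaches or violates, and searches the corresponding face for a point with a small reduced gradient. Their Lemma 3 asserts finite termination above a tolerance $\bar\epsilon$. Their Remark 2 observes that much smaller tolerances work in experiments. The identification results above concern other rules for choosing the set, and we know of no sharper termination result for this one.

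In this paper we determine how far the tolerance can be lowered. There are two contributions.

1. We give an explicit tolerance $\epsilon^\sharp$ above which every convergent run stops (Theorem 1). It depends only on $\kappa$, on $\bar\epsilon$, and on the increase in cost caused by the inequalities. It vanishes for $\kappa=1$, which is the case in all the experiments of [1].
2. We show that $\epsilon^\sharp$ is sharp in the worst case over the whole range of these parameters (Theorem 2). The examples apply to gradient runs with bounded steps and to the accelerated run. As a consequence, Lemma 3 of [1] can be strengthened for $\kappa<\kappa^*$ and is false for $\kappa>\kappa^*$, by a factor asymptotic to $\kappa/4$.

All references to [1] are to its first version; we have not examined the later revisions. Arithmetic is exact throughout.

Section 2 describes the problem and the stopping tests. Section 3 proves the termination bound and Section 4 its sharpness. Section 5 gives a counterexample that can be checked by hand, and Section 6 concludes.

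*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $e(\alpha)=(\cos\alpha,\sin\alpha)^T$. The rows of $C$ indexed by $\mathcal A$ form $C_{\mathcal A}$.

## 2. Problem statement and fundamentals

### 2.1. Problem statement

Consider
$$J^*=\min_y\ J(y)=\tfrac12y^TRy\quad\text{s.t.}\quad Ay=b,\quad Cy\le d. \tag{1}$$

**Assumption 1.** $R$ is positive definite, the feasible set $Y$ is nonempty and compact, and $A$ has a nontrivial null space.

Let $y^*$ be the solution and $\mathcal A^*=\{i: C_iy^*=d_i\}$. Let the columns of $F$ be an orthonormal basis of the null space of $A$, with $F=I$ if there are no equalities. Write $\beta$ for the smallest eigenvalue of $Q=F^TRF$ and $\kappa$ for its condition number. Let $y_\emptyset$ minimize $J$ subject to $Ay=b$ alone, and put
$$\Delta=J^*-J(y_\emptyset),\qquad \bar\epsilon=\min_{y\in Y}\frac{\|F^TRy\|^2}{2\beta}. \tag{2}$$
The number $\bar\epsilon$ is the tolerance in [1, Lemma 3]. The square appears in the proof of that lemma and is omitted in its statement. The example in Section 5 refutes both readings.

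### 2.2. Dual problem and iterative process

Multipliers $\theta$ and $\lambda\ge0$ determine the point $y(\theta,\lambda)=-R^{-1}(A^T\theta+C^T\lambda)$ and the dual value $g(\theta,\lambda)\le J^*$. A *run* is a sequence of multipliers. Its primal iterates are $y^k$, and $g^k_{best}$ is its largest dual value up to iteration $k$.

**Definition 1 (Convergent run).** A run is convergent if $y^k\to y^*$ and $g^k_{best}\to J^*$.

These are the two properties used in the analysis of [1].

Our lower bound has no equality constraints. It uses the iteration
$$\hat\lambda^k=\lambda^k+m_k(\lambda^k-\lambda^{k-1}),\qquad \lambda^{k+1}=\max\Big\{0,\ \hat\lambda^k+\frac{s_k}{L}\big(Cy(\hat\lambda^k)-d\big)\Big\}, \tag{3}$$
where $\lambda^{-1}=\lambda^0=0$ and $L=\|CR^{-1}C^T\|$. Fix any $\bar s\ge1$ and any sequence $\bar m_k\in[0,1]$ with $\bar m_0=0$ and $\bar m_k\to1$.

**Definition 2 (Standard run).** A standard run is a run of (3) of one of two kinds:

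- a *gradient run*, with $m_k=0$, $0<s_k\le\bar s$ and $\sum s_k=\infty$;
- the *accelerated run*, with $m_k=\bar m_k$ and $s_k=1$.

The steps of a gradient run may be chosen adaptively. The choice $\bar m_k=(k-1)/(k+2)$ for $k\ge1$ gives Nesterov's method, which is used in the experiments of [1].

### 2.3. Stopping tests

For an index set $\mathcal A$, let $Y_{\mathcal A}=\{y\in Y:C_{\mathcal A}y=d_{\mathcal A}\}$. Let $y_{\mathcal A}$ and $J_{\mathcal A}$ be the minimizer and the minimum of $J$ subject to $Ay=b$ and $C_{\mathcal A}y=d_{\mathcal A}$. Let $F_{\mathcal A}$ be an orthonormal basis of the null space of these equations, and let $\beta_{\mathcal A}$ be the smallest eigenvalue of $F_{\mathcal A}^TRF_{\mathcal A}$.

At iteration $k$, ASBSA [1, Algorithm 2] takes $\mathcal A=\mathcal A^k=\{i:C_iy^k\ge d_i\}$. Given $\epsilon>0$, it stops if one of the following holds.

- **(T1)** $y_{\mathcal A}\in Y$ and $J_{\mathcal A}-g^k_{best}\le\epsilon$.
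- **(T2)** The KKT conditions of (1) hold at a point of $Y_{\mathcal A}$, with inequality multipliers supported on $\mathcal A$.
- **(T3)** Some $y\in Y_{\mathcal A}$ satisfies $\|F_{\mathcal A}^TRy\|^2\le2\beta_{\mathcal A}(\epsilon+g^k_{best}-J_{\mathcal A})$.

Test (T3) is the cone program. It rests on the usual gradient bound for strongly convex functions [8, §9.1.2], and it is omitted when the null space is trivial. As in the printed algorithm, the tests are made at every iteration.

**Definition 3 (Loss).** The loss of $\mathcal A$ is
$$\ell(\mathcal A)=\min_{y\in Y_{\mathcal A}}\frac{\|F_{\mathcal A}^TRy\|^2}{2\beta_{\mathcal A}}+J_{\mathcal A}-J^*. \tag{4}$$
The first term is zero if the null space is trivial. If $Y_{\mathcal A}$ is empty, we set $\ell(\mathcal A)=+\infty$.

**Lemma 1.** *If a test succeeds at iteration $k$, then $\ell(\mathcal A^k)\le\epsilon$. If $\ell(\mathcal A^k)+J^*-g^k_{best}\le\epsilon$, then a test succeeds at iteration $k$.*

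PROOF. Test (T3) is equivalent to $\ell(\mathcal A^k)+J^*-g^k_{best}\le\epsilon$. Test (T1) implies this inequality because $F_{\mathcal A}^TRy_{\mathcal A}=0$, and is equivalent to it when the null space is trivial. Test (T2) implies $y_{\mathcal A}=y^*$, so the loss is zero. Since $g^k_{best}\le J^*$, both claims follow. ∎

## 3. A tolerance that guarantees termination

In this section we bound the loss of every subset of $\mathcal A^*$.

### 3.1. The termination bound

Multiplying $R$ by a positive constant multiplies $\Delta$, $\bar\epsilon$ and every loss by that constant. We therefore normalize $\beta=1$, so that $I\preceq Q\preceq\kappa I$. Writing $y=y_\emptyset+Ft$ gives
$$J(y)=J(y_\emptyset)+\tfrac12t^TQt,\qquad F^TRy=Qt.$$
Let $t^*$ correspond to $y^*$. If $\Delta>0$, then $v=Q^{1/2}t^*/\sqrt{2\Delta}$ is a unit vector.

**Lemma 2.** *If $\Delta>0$, then $1/\kappa\le\Delta/\bar\epsilon\le v^TQ^{-1}v\le1$.*

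PROOF. First, $\bar\epsilon\le\frac12\|Qt^*\|^2\le\kappa\Delta$. Next, by optimality of $t^*$, every feasible $t$ satisfies
$$2\Delta\le t^{*T}Qt\le\|t^*\|\,\|Qt\|.$$
Since $\|t^*\|^2=2\Delta\,v^TQ^{-1}v$, squaring and minimizing over $t$ gives the middle inequality. The last follows from $Q\succeq I$. ∎

For $\kappa>1$, define
$$\omega(\alpha)=\frac{\cos^2\alpha}{\kappa}+\sin^2\alpha,\qquad \Phi(\psi)=\max_{0\le\alpha\le\psi}\Big(\frac1{\omega(\alpha)}-1\Big)\cos^2(\psi-\alpha). \tag{5}$$
On $[0,\pi/2]$, the function $\omega$ increases strictly from $1/\kappa$ to $1$. The function $\Phi$ is continuous there, and $0<\Phi\le\Phi(0)=\kappa-1$.

**Definition 4 (Critical tolerance).** If $\kappa>1$ and $\Delta>0$, the *angle* of the problem is the $\psi\in[0,\pi/2]$ with $\omega(\psi)=\Delta/\bar\epsilon$, and
$$\epsilon^\sharp=\Delta\,\Phi(\psi). \tag{6}$$
If $\kappa=1$ or $\Delta=0$, we set $\epsilon^\sharp=0$.

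**Theorem 1.** *Under Assumption 1, every $\mathcal A\subseteq\mathcal A^*$ has $\ell(\mathcal A)\le\epsilon^\sharp$. Consequently, if $\epsilon>\epsilon^\sharp$, ASBSA stops after finitely many iterations on every convergent run.*

PROOF. Let $\mathcal A\subseteq\mathcal A^*$. Then $y^*\in Y_{\mathcal A}$ and $\beta_{\mathcal A}\ge1$. Let $p$ be the orthogonal projection of $Qt^*$ onto the range of $F^TF_{\mathcal A}$, so that $\|p\|=\|F_{\mathcal A}^TRy^*\|$.

If $p=0$, then $y_{\mathcal A}=y^*$ and the loss is zero. This covers the case $\Delta=0$. Otherwise, minimizing the cost along the line $t^*+\mathbb Rp$ gives
$$J^*-J_{\mathcal A}\ge\frac{\|p\|^4}{2p^TQp}.$$
Put $u=Q^{1/2}p/\|Q^{1/2}p\|$. Taking $y=y^*$ in (4) yields
$$\ell(\mathcal A)\le\frac{\|p\|^2}2-\frac{\|p\|^4}{2p^TQp}=\Delta\,(u^Tv)^2\Big(\frac1{u^TQ^{-1}u}-1\Big). \tag{7}$$
The right side is zero if $\kappa=1$.

Suppose $\kappa>1$, and let $E=(\kappa Q^{-1}-I)/(\kappa-1)$, so that $0\preceq E\preceq I$. Define $\alpha',\psi'\in[0,\pi/2]$ by $\sin^2\alpha'=u^TEu$ and $\sin^2\psi'=v^TEv$. Then
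$$u^TQ^{-1}u=\omega(\alpha'),\qquad v^TQ^{-1}v=\omega(\psi'),$$
and Lemma 2 gives $\psi'\ge\psi$. Applying the Cauchy–Schwarz inequality to the forms $E$ and $I-E$ gives
$$|u^Tv|\le\sin\alpha'\sin\psi'+\cos\alpha'\cos\psi'=\cos(\psi'-\alpha').$$
Let $\alpha=\min\{\alpha',\psi\}$. Then $\omega(\alpha)\le\omega(\alpha')$ and $0\le\psi-\alpha\le|\psi'-\alpha'|$. Hence (7) is at most $\Delta\Phi(\psi)$.

On a convergent run, $\mathcal A^k\subseteq\mathcal A^*$ for all large $k$, and $J^*-g^k_{best}\to0$. Lemma 1 completes the proof. ∎

The reduction to the two extreme eigenvalues is in the spirit of the Kantorovich and Wielandt inequalities [9].

### 3.2. Comparison with the original tolerance

By (6), $\epsilon^\sharp=\omega(\psi)\Phi(\psi)\bar\epsilon$. Define $c(\kappa)=\max_\psi\omega(\psi)\Phi(\psi)$, with $c(1)=0$. Substituting $x=\tan\alpha$ and $t=\tan\psi$ gives
$$c(\kappa)=\Big(1-\frac1\kappa\Big)\sup_{0\le x\le t}\frac{(1+xt)^2(1+\kappa t^2)}{(1+x^2)(1+\kappa x^2)(1+t^2)^2}. \tag{8}$$

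**Proposition 1.** *The function $c$ is continuous and strictly increasing. Moreover:*

1. *$c(\kappa)=1-1/\kappa$ if and only if $\kappa\le(1+\sqrt5)/2$.*
2. *For $\kappa\ge2$,*
$$\frac\kappa4\le c(\kappa)\le\frac{(\kappa^2+\kappa-1)^2}{4\kappa^2(\kappa+1)}<\frac{\kappa+1}4.$$
3. *The unique solution $\kappa^*$ of $c(\kappa)=1$ lies in $(3.5,3.6)$.*

PROOF. In terms of angles, $c$ is the maximum of a continuous function over a fixed compact set, so it is continuous. For $x\le t$ the fraction in (8) is nondecreasing in $\kappa$, and the prefactor is strictly increasing.

The Cauchy–Schwarz inequality gives
$$(1+xt)^2\le\big(1+(\kappa+1)x^2\big)\Big(1+\frac{t^2}{\kappa+1}\Big).$$
Put $s=t^2/(1+t^2)$, $a=\kappa/(\kappa+1)$ and $a'=\kappa-1$. The fraction in (8) is then at most $(1-as)(1+a's)$.

The condition $a'\le a$ is equivalent to $\kappa\le(1+\sqrt5)/2$. When it holds, the fraction is at most 1, with equality at $x=t=0$. When it fails, the choice $x=t/(\kappa+1)$ makes the fraction $1+(a'-a)t^2+O(t^4)$, which exceeds 1 for small $t>0$. This proves item 1.

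The upper bound in item 2 follows from $(1-as)(1+a's)\le(a+a')^2/(4aa')$. The lower bound is the value at $x=0$, $t^2=1-2/\kappa$.

Finally, item 2 gives $c(3.5)<0.99$, while $x=1/5$ and $t=1$ give $c(3.6)\ge575/572$. ∎

## 4. Non-termination below the critical tolerance

In this section we construct problems on which every tested set has loss nearly $\epsilon^\sharp$ or larger.

The extremal configuration for (7) has two constraints, one that should never be selected and one that should always be. Since momentum makes residuals change sign, we replace each constraint by a pair. A slow mode eventually forces exactly one member of each pair to be violated. The pairs are scaled so that one member of the first pair has almost no effect, while one member of the second has the full effect. Until the slow mode takes over, a redundant constraint keeps the tested face empty.

### 4.1. Dominance of a slow mode

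For a standard run, put $t_k=\sum_{j<k}s_j$. Define polynomials by $p_{-1}=p_0=1$ and
$$p_{k+1}(\mu)=(1-s_k\mu)\big((1+m_k)p_k(\mu)-m_kp_{k-1}(\mu)\big). \tag{9}$$
For Nesterov's coefficients, Kindermann [10] expressed these through Gegenbauer polynomials. We need a pointwise lower bound, which we obtain from the standard resolvent estimate for Jacobi matrices.

**Lemma 3.** *Let $0<\mu<1/\bar s$. Almost every $\mu'\in(0,\mu)$ has the following two properties.*

1. *Every standard run satisfies $|1-p_k(\mu')|\le\frac4\mu(1-p_k(\mu))$ for all $k\ge0$.*
2. *For every $K>0$ there is $T\ge1$ such that every standard run satisfies $|p_k(\mu')|>K|p_k(\mu)|$ whenever $t_k>T$.*

PROOF. On a gradient run, $0<p_k(\mu)\le p_k(\mu')\le1$ and $p_k(\mu)/p_k(\mu')\le e^{-(\mu-\mu')t_k}$. This gives both properties, uniformly in the steps.

For the accelerated run, let $0<r<1$ and write $p_k(1-r^2)=r^kq_k(r)$. Then $q_0=1$, $q_1=r$, and
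$$q_{k+1}-rq_k=m_k(rq_k-q_{k-1}). \tag{10}$$
By (10), the quantity
$$(q_{k+1}-rq_k)^2+(1-r^2)q_k^2=(rq_{k+1}-q_k)^2+(1-r^2)q_{k+1}^2$$
is nonincreasing in $k$. It equals $1-r^2$ at $k=0$, so $|q_k|\le1$. Thus $|1-p_k(\mu')|\le2$, and for $k\ge1$ we have $1-p_k(\mu)\ge1-\sqrt{1-\mu}\ge\mu/2$. Property 1 follows, the case $k=0$ being trivial.

Let $k_0$ be the last index with $m_{k_0}=0$. Rewrite (10) as
$$rq_j=\frac{q_{j+1}+m_jq_{j-1}}{1+m_j}.$$
For $k>k_0$, let $M_k$ be the tridiagonal matrix of the right side, restricted to the indices $k_0,\dots,k-1$. It does not depend on $r$. It is self-adjoint for the inner product with weights
$$\pi_j=\frac{1+m_j}{m_{k_0+1}\cdots m_j},\qquad \pi_{k_0}=1.$$
The vector $(rI-M_k)(q_{k_0},\dots,q_{k-1})^T$ vanishes except in its last entry, which is $q_k/(1+m_{k-1})$. Therefore
$$\sqrt{\pi_{k-1}}\,|q_k(r)|\ge\operatorname{dist}(r,\operatorname{spec}M_k)\,|q_{k_0}(r)|.$$

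The set where this distance is below $k^{-3}$ has measure at most $2k^{-2}$. By the Borel–Cantelli lemma, almost every $r$ lies in only finitely many of these sets. The polynomial $q_{k_0}$ is nonzero, and $\pi_k^{1/k}\to1$ because $m_k\to1$. Hence $|q_k(r)|^{1/k}\to1$ for almost every $r$.

Consequently $|p_k(\mu')|^{1/k}\to\sqrt{1-\mu'}$ for almost every $\mu'$, whereas $|p_k(\mu)|\le(1-\mu)^{k/2}$. This gives property 2. ∎

### 4.2. Construction of the problem

Fix $\kappa>1$, $\psi_0\in[0,\pi/2]$ and $\phi\in(0,\pi/2)$. Put $\alpha=\psi_0-\phi$ and $B=10\sqrt\kappa$. Take $R=\operatorname{diag}(\kappa,1,1,1,1,1)$ and write
$$x=R^{1/2}y=(\xi,z,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2,$$
so that $J=\frac12\|x\|^2$. For small $\eta,\tau>0$, let $\sigma=\eta(\sin2\eta/\sin2\phi)^{1/2}$ and
$$c_1=\eta\,e(\psi_0-\eta),\quad c_2=\sigma\,e(\alpha+\tfrac\pi2),\quad f_1=\sqrt\eta\,(1,0)^T,\quad f_2=\tau\,(1,1)^T.$$

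Put $\xi^*=e(\psi_0)$ and $a_j=c_j^T\xi^*$. Then $a_1=\eta\cos\eta$ and $a_2=\sigma\sin\phi$ are positive. The choice of $\sigma$ gives
$$e(\psi_0+\tfrac\pi2)^T(a_1c_1+a_2c_2)=-\eta^2\sin\eta\cos\eta+\sigma^2\sin\phi\cos\phi=0.$$
So $\xi^*$ is an eigenvector of $2(c_1c_1^T+c_2c_2^T)$, with eigenvalue $\mu=2(a_1^2+a_2^2)$.

Let $\mu'$ be the smaller eigenvalue of $2(f_1f_1^T+f_2f_2^T)$. It is continuous in $\tau$, and $0<\mu'\le2\tau^2$. Let $z^*$ be a corresponding eigenvector of norm $\zeta>0$, and put $a_j'=f_j^Tz^*$. Both $a_j'$ are nonzero. Indeed, an eigenvector orthogonal to one of $f_1,f_2$ would be parallel to the other, while $f_1^Tf_2\ne0$.

The 18 constraints are
$$c_j^T(\xi-\xi^*)\pm f_j^T(z-z^*)\ge0,\qquad j=1,2, \tag{11a}$$
$$\chi\,(w_1-2\zeta)\ge0, \tag{11b}$$
$$\chi\Big(w_1+\frac{\zeta}{2B}w_2-\zeta\Big)\ge0, \tag{11c}$$
$$\rho\,(B\pm x_i)\ge0,\qquad i=1,\dots,6. \tag{11d}$$
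Let $G$ be the $6\times6$ coefficient matrix of (11a)–(11c) in the variable $x$. Choose the parameters in the following order.

1. Take $\eta<\min\{\phi,1/2\}$ so small that $\bar s\|G\|^2<1$ whenever $\tau\le\eta\sigma$ and $\zeta,\chi\le\eta$. This is possible because $\|G\|=O(\sqrt\eta)$. In particular, $\mu<1/\bar s$.
2. Take $0<\tau\le\eta\sigma$ so that $\mu'<\mu$ and $\mu'$ has the properties in Lemma 3.
3. Take $0<\zeta\le\eta$ so that $4|a_j'|<\mu'a_j$ for $j=1,2$.
4. Obtain $T$ from Lemma 3 with $K=\max_ja_j/|a_j'|$. Take $0<\chi\le\eta$ with $80\chi^2T^2<\zeta/2$.
5. Take $\rho>0$ with $\|G\|^2+2\rho^2=1$. This makes $L=1$.

The matrix $G$ is invertible, since $c_1,c_2$ are independent, as are $f_1,f_2$ and the rows of (11b), (11c).

The point $x^*=(\xi^*,z^*,w^*)$ with $w^*=(2\zeta,0)^T$ satisfies the KKT conditions. Its tight constraints are (11a) and (11b), with the positive multipliers $a_j/\mu\pm a_j'/\mu'$ and $2\zeta/\chi$. Thus the linear independence constraint qualification (LICQ) and strict complementarity hold, and $Y$ is compact with nonempty interior. Also
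$$\Delta=J^*=\tfrac12(1+5\zeta^2),\qquad \|x^*\|\le\tfrac32. \tag{12}$$
By (11b) and (11d), constraint (11c) is strict everywhere on $Y$.

### 4.3. The tested sets and their losses

Call an index set *split* if it consists of exactly one constraint from each pair in (11a), possibly together with (11b).

**Lemma 4.** *On problem (11), every standard run is convergent. At every iteration, $\mathcal A^k$ either contains (11c) or is split.*

PROOF. *Convergence and the box.* First omit (11d). The gap $\Gamma=J^*-g$ is a quadratic whose Hessian satisfies $hI\preceq GG^T\preceq I/s_k$ for some $h>0$. The usual proximal gradient inequality [11] gives, for every $\lambda\ge0$,
$$\Gamma(\lambda^{k+1})+\frac{\|\lambda^{k+1}-\lambda\|^2}{2s_k}\le\Gamma(\lambda)+\frac{1-s_kh}{2s_k}\|\hat\lambda^k-\lambda\|^2. \tag{13}$$
Indeed, $\lambda^{k+1}$ minimizes over the orthant the majorant of $\Gamma$ at $\hat\lambda^k$ with Hessian $I/s_k$.

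Taking the optimal multiplier $\lambda^*$ in (13) gives
$$\|\lambda^{k+1}-\lambda^*\|^2\le(1-s_kh)\|\hat\lambda^k-\lambda^*\|^2.$$
This proves convergence of gradient runs. Taking $\lambda=\lambda^k$ and summing gives $\Gamma(\lambda^k)\le\Gamma(0)$ on every standard run. For the accelerated run it also gives $\sum_k\|\lambda^k-\lambda^{k-1}\|^2<\infty$. Then $\lambda^{k+1}-\hat\lambda^k\to0$, and the preceding contraction implies convergence.

Since $x^k=G^T\lambda^k$ and $x^*$ is feasible,
$$0=g(0)\le g(\lambda^k)\le(x^k)^Tx^*-\tfrac12\|x^k\|^2.$$
Hence $\|x^k\|\le3$, and the extrapolated points have norm at most $9<B$. When (11d) is restored, its multipliers therefore stay zero and its constraints are never selected.

*Early iterations.* At extrapolated points, the residuals of (11b) and (11c) have absolute value at most $20\chi$. Their multipliers thus satisfy
$$|\lambda_i^{k+1}-\lambda_i^k|\le m_k|\lambda_i^k-\lambda_i^{k-1}|+20\chi s_k.$$
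If $t_k\le T$, both multipliers are at most $20\chi T^2$. Then $\|w^k\|\le80\chi^2T^2<\zeta/2$, so (11c) is violated.

*Late iterations.* The rows of (11a) are orthogonal to the other rows of $G$. Their Gram matrix has the eigenvectors $(a_1,a_1,a_2,a_2)$ and $(a_1',-a_1',a_2',-a_2')$, with eigenvalues $\mu$ and $\mu'$. The initial residual is the sum of these two vectors. Without the projection in (3), the multipliers and the residuals $Cy^k-d$ of (11a) would be
$$\lambda^k_{j,\pm}=\frac{1-p_k(\mu)}\mu a_j\pm\frac{1-p_k(\mu')}{\mu'}a_j',\qquad r^k_{j,\pm}=p_k(\mu)a_j\pm p_k(\mu')a_j'. \tag{14}$$
These multipliers are nonnegative, by property 1 of Lemma 3 and the choice of $\zeta$. The projection therefore has no effect on them, and (14) describes the actual run.

If $t_k>T$, property 2 shows that $r^k_{j,+}$ and $r^k_{j,-}$ are nonzero and of opposite signs. Exactly one constraint of each pair is then selected. ∎

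**Remark 1.** Every $\mathcal A^k$ indexes rows of the invertible matrix $G$. The equality constrained subproblem is therefore always solvable, and the rule of [1] for pruning oversized sets is never invoked.

In the next lemma, the implied constants depend only on $\kappa$, $\psi_0$ and $\phi$.

**Lemma 5.** *As $\eta\to0$, we have $2\bar\epsilon=1/\omega(\psi_0)+O(\eta)$, and every split set satisfies*
$$\ell(\mathcal A)\ge\frac12\Big(\frac1{\omega(\alpha)}-1\Big)\cos^2\phi-O(\sqrt\eta). \tag{15}$$

PROOF. Lemma 2, with $v=x^*/\|x^*\|$, gives $2\bar\epsilon\ge1/\omega(\psi_0)-O(\eta)$. For the reverse inequality, consider
$$\bar\xi=\frac{\operatorname{diag}(1/\kappa,1)\,\xi^*}{\omega(\psi_0)}=\xi^*+r\,e(\psi_0+\tfrac\pi2),\qquad r=\frac{(1-1/\kappa)\sin\psi_0\cos\psi_0}{\omega(\psi_0)}.$$
Here $0\le r\le\sqrt\kappa/2$ and $\kappa\bar\xi_1^2+\bar\xi_2^2=1/\omega(\psi_0)$. The direction $e(\psi_0-\eta+\pi/2)$ is orthogonal to $c_1$ and has positive inner product with $c_2$. So the point
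$$\big(\xi^*+r\,e(\psi_0-\eta+\tfrac\pi2),\ z^*,\ w^*\big)$$
is feasible. It lies within $O(\eta)$ of $(\bar\xi,0,0)$, and hence has $\|Ry\|^2=x^TRx=1/\omega(\psi_0)+O(\eta)$.

Now let $\mathcal A$ be split. The direction $w_2$ lies in its null space, so $\beta_{\mathcal A}=1$. Put $n=e(\alpha+\pi/2)$. Any point of the box at which the selected constraint of the second pair is tight satisfies
$$|n^T(\xi-\xi^*)|=|f_2^T(z-z^*)|/\sigma=O(\eta). \tag{16}$$
This applies to $R^{1/2}y_{\mathcal A}$, whose norm is at most $\|x^*\|$. Since $n^T\xi^*=\sin\phi$, equation (12) gives
$$J_{\mathcal A}-J^*\ge-\tfrac12\cos^2\phi-O(\eta). \tag{17}$$

Let $y\in Y_{\mathcal A}$. Adding the two constraints of the first pair gives $e(\psi_0-\eta)^T(\xi-\xi^*)\ge0$. We have
$$e(\psi_0-\eta)=\cos(\phi-\eta)\,e(\alpha)+\sin(\phi-\eta)\,n,$$
so (16) implies $e(\alpha)^T\xi\ge\cos\phi-O(\eta)$.

With the appropriate sign, the vector
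$$D=\big(e(\alpha),\ \mp\sqrt\eta\cos(\phi-\eta)(1,-1)^T,\ 0\big)$$
is orthogonal to the rows of $G$ in $\mathcal A$. Thus $R^{-1/2}D$ lies in the range of $F_{\mathcal A}$, and
$$\|F_{\mathcal A}^TRy\|^2\ge\frac{(D^Tx)^2}{D^TR^{-1}D}\ge\frac{\cos^2\phi}{\omega(\alpha)}-O(\sqrt\eta).$$
Together with (17), this proves (15). ∎

### 4.4. Sharpness

**Theorem 2.** *Fix $\bar s$ and $(\bar m_k)$ as in Section 2.2. Let $\kappa>1$, $\psi_0\in[0,\pi/2]$ and $0<\delta<1$. There is a problem (1) with six variables, 18 inequalities and no equalities such that:*

1. *its condition number is $\kappa$, and its angle is within $\delta$ of $\psi_0$;*
2. *$Y$ is compact with nonempty interior, and LICQ and strict complementarity hold at the solution;*
3. *every standard run is convergent;*
4. *if $0<\epsilon\le(1-\delta)\epsilon^\sharp$, ASBSA does not stop on any standard run.*

PROOF. By continuity, we can choose $\phi\in(0,\pi/2)$ so that $\alpha=\psi_0-\phi$ satisfies
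$$\Big(\frac1{\omega(\alpha)}-1\Big)\cos^2\phi>\Big(1-\frac\delta2\Big)\Phi(\psi_0).$$
Take problem (11) and let $\eta\to0$. By (12) and Lemma 5, $\Delta\to1/2$ and $\Delta/\bar\epsilon\to\omega(\psi_0)$. The angle therefore tends to $\psi_0$, and $\epsilon^\sharp\to\Phi(\psi_0)/2$. Item 2 was checked in Section 4.2, and item 3 in Lemma 4.

For small $\eta$, (15) shows that every split set has loss greater than $(1-\delta)\epsilon^\sharp$. Every set containing (11c) has an empty face, and hence infinite loss. By Lemma 4 no other set is tested, so Lemma 1 gives item 4. ∎

**Corollary 1.** *Consider the problems satisfying Assumption 1 with a given $\kappa\ge1$.*

1. *The least $c\ge0$ such that $\epsilon>c\,\bar\epsilon$ guarantees termination on all convergent runs is $c(\kappa)$. In particular, $\epsilon>\bar\epsilon$ is a valid guarantee if and only if $\kappa\le\kappa^*$.*
2. *The least $c\ge0$ such that $\epsilon>c\,J^*$ gives the same guarantee is $\kappa-1$.*

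*Neither constant improves if one requires LICQ and strict complementarity, or restricts attention to convergent standard runs of either kind.*

PROOF. We have $\epsilon^\sharp\le c(\kappa)\bar\epsilon$ and $\epsilon^\sharp\le(\kappa-1)\Delta\le(\kappa-1)J^*$, so Theorem 1 gives sufficiency. For $\kappa>1$, apply Theorem 2 with $\delta\to0$. For item 1, choose $\psi_0$ to maximize $\omega\Phi$. For item 2, choose $\psi_0=0$ and use $\Delta=J^*$ from (12). ∎

**Remark 2.** The bound $J(y)-J_{\mathcal A}\le\|F_{\mathcal A}^TRy\|^2/(2\beta_{\mathcal A})$ is attained along an eigenvector. So no other valid bound depending only on the reduced gradient norm and the reduced spectrum can improve (T3).

Changing the norm does help. The substitution $x=R^{1/2}y$ preserves the dual iteration and gives $\kappa=1$. It turns the cone constraint into $J(y)\le g^k_{best}+\epsilon$. By Theorem 1, the modified algorithm stops on every convergent run for every $\epsilon>0$.

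## 5. An explicit numerical example

Consider
$$\min\ \tfrac12(25y_1^2+y_2^2+y_3^2)\quad\text{s.t.}\quad 4y_1+\tfrac35y_2\ge\tfrac75,\quad \tfrac15y_2\ge\tfrac15,\quad -3\le y_i\le3. \tag{18}$$
The solution is $y^*=(1/5,1,0)$, with $J^*=1$. The first two constraints both have multiplier $5/4$. The feasible point $(0,7/3,0)$ shows that $\bar\epsilon\le49/18<3$.

Start from zero multipliers and use $\lambda^{k+1}=\max\{0,\lambda^k+Cy^k-d\}$. The dual Hessian of the first two constraints is $-H$, where
$$H=\begin{pmatrix}1&3/25\\3/25&1/25\end{pmatrix}.$$
The eigenvalues of $H$ lie in $(0,26/25)$, so the linear recursion $r^{k+1}=(I-H)r^k$ for their residuals converges. Its unit step is accepted by the Armijo rule with any parameter up to $0.48$.

We have $r^0=(7/5,1/5)$ and $r^1=(-3/125,3/125)$. Moreover,
$$r_1^{k+1}=-\tfrac3{25}r_2^k,\qquad r_2^{k+1}=\tfrac{24}{25}r_2^k-\tfrac3{25}r_1^k.$$
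Thus $r_1^k<0<r_2^k$ for all $k\ge1$. From then on, $\lambda_1^k$ decreases from $7/5$ to $5/4$, and $\lambda_2^k$ increases from $1/5$ to $5/4$. These multipliers are never clipped and the box is never reached, so the linear recursion describes the actual run.

Testing begins after the first update, so the tested set is always $\mathcal A=\{2\}$. For this set, $J_{\mathcal A}=1/2$ and $\beta_{\mathcal A}=1$. On its face we have $y_1\ge1/5$, so the reduced gradient $(25y_1,y_3)$ has minimum norm 5. Hence
$$\ell(\{2\})=\tfrac{25}2+\tfrac12-1=12.$$
ASBSA runs forever for every $\epsilon<12$, although $\bar\epsilon<3$.

**Remark 3.** The example locates the gap in the proof of [1, Lemma 3]. Inequality (31) there compares a minimum over the tested face with a minimum over all of $Y$. The pointwise estimate (33) does not justify this, because the minimizer over $Y$ need not lie on the face.

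Three free dimensions are necessary for a counterexample. Suppose the null space of $A$ has dimension at most two, and let $\mathcal A\subseteq\mathcal A^*$. If $F_{\mathcal A}$ has at most one column, the gradient bound is exact and $\ell(\mathcal A)=0$. Otherwise $Y_{\mathcal A}=Y$ and $\ell(\mathcal A)=\bar\epsilon-\Delta$.

## 6. Conclusion

On convergent runs, the worst-case tolerance needed by ASBSA is $\Delta\Phi(\psi)$. This gives the sharp factor $c(\kappa)$ on the original tolerance and the sharp relative tolerance $\kappa-1$. The lower bounds hold on nondegenerate problems of fixed size, from zero multipliers, for bounded gradient steps and for Nesterov's method.

The termination theorem also covers convergent runs with unrestricted exact line search, but our lower bound does not. Whether that rule has a smaller worst-case tolerance remains open.
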